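\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\tr}{{\sf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\ob}{{\rm o}}
\newcommand{\ub}{{\rm \bar o}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Optimality Conditions and Performance Bounds for the Structured Kalman Filter in Atomic Clock Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structured Kalman filter of Yan et al.\ generates a time scale from a clock ensemble and is tuned through a constant transformation matrix. For identical clocks, a sufficient condition is known for the zero matrix to minimize a mean--variance cost of the atomic time. We study this problem for heterogeneous Gaussian ensembles of any order $n$. When the highest-order noise excites all clock differences, we give a necessary and sufficient condition for the zero matrix to be optimal for infinitely many horizons, and show that it is then optimal among all linear algorithms for every horizon. For any ensemble with known initial state, an explicit weighted-mean matrix, used in the correctly initialized filter, is within a factor $\kappa_n$ of the best algorithm. The factor depends only on $n$. We obtain $\kappa_2\approx1.240$, which is sharp among weighted-mean matrices, and $\kappa_3<2$. Under the same excitation condition and with the filter initialized correctly, we also determine, for any initial error, the leading coefficient of the long-horizon gap between the best constant matrix and the best linear algorithm.
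\end{abstract}

\IEEEPARstart{N}{ational} laboratories and navigation systems keep time with ensembles of atomic clocks. The time deviation of each clock is commonly modeled as a sum of repeatedly integrated white noises \cite{zucca}, and a time scale is formed by predicting these deviations and removing them from the readings \cite{galleani}. Only differences between clocks can be measured. The model is therefore undetectable, and the error covariance of the conventional Kalman filter (CKF) diverges. Covariance reduction is the classical remedy \cite{brown,greenhall}.

Yan, Kawaguchi, Yano, Hanado and Ishizaki \cite{yan} introduced a structured Kalman filter, which filters the observable state and passes its corrections to the unobservable state through a constant matrix $\varGamma$. Their main result \cite[Theorem~2]{yan} concerns identical, equally weighted clocks. It states that a mean--variance cost of the atomic time is convex in $\varGamma$, and that $\varGamma=0$ is a minimizer if the initial errors of the clocks are independent and identically distributed. It gives no converse, and it compares only members of the $\varGamma$-family.

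Later work relates the CKF to weighted means of the clocks. A CKF designed for identical clocks reproduces the generalized Japan Standard Time algorithm exactly when the weights are equal \cite{jst}. For heterogeneous second-order clocks, the stationary CKF corresponds to the weighted mean with the best long-term Allan variance \cite{eem}. A divergence-free filter and weights for mixed cesium and maser ensembles are given in \cite{dey}. To our knowledge, it has remained open exactly when $\varGamma=0$ is optimal, and how much a constant matrix loses against an unrestricted algorithm.

In this paper we address both questions for heterogeneous, possibly correlated clocks of any order $n$. Theorem~\ref{thm:iff} replaces the sufficient condition of \cite{yan} by a necessary and sufficient one, and strengthens the conclusion to optimality among all linear algorithms. Its corollary extends the weighted-mean description of \cite{eem} to all orders; for $n\ge3$ that description requires a compatibility condition on the noises. Theorem~\ref{thm:factor} shows that an explicit matrix is optimal up to a factor depending only on $n$, plus an initial-error term that vanishes when the initial state is known. Theorem~\ref{thm:gap} evaluates the loss of the best constant matrix over long horizons. The converse in Theorem~\ref{thm:iff}, the corollary and Theorem~\ref{thm:gap} assume that the highest-order noise excites all clock differences. Theorems~\ref{thm:factor} and~\ref{thm:gap} assume that the variance has positive weight in the cost and that the initial covariance of the filter is matched to the initial error.

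\noindent\textbf{Notation}~The symbols $\otimes$, $(\cdot)^\tr$ and $(\cdot)^\dagger$ stand for the Kronecker product, the transpose and the Moore--Penrose inverse. The vector $\one\in\mathbb R^m$ has all entries one, and a \emph{weight} is a vector $q\in\mathbb R^m$ with $\one^\tr q=1$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $N$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. We put $p_i(t):=t^{i-1}/(i-1)!$. Mean and variance are written $\E$ and $\mathbb V$. A matrix is \emph{stable} if its spectral radius is less than one.

\section{Preliminaries and Problem}
An ensemble of $m\ge2$ clocks of order $n\ge1$, sampled with interval $\tau>0$, is described by
\begin{equation}\label{eq:model}
x[k+1]=Fx[k]+v[k],\qquad y[k]=Hx[k]+w[k],\qquad z[k]=\beta^\tr x_1[k].
\end{equation}
Here $x=(x_1^\tr,\dots,x_n^\tr)^\tr$, the vector $x_1\in\mathbb R^m$ collects the time deviations, and $\beta$ is a given weight. The matrices are
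\[
F:=A\otimes I_m,\quad H:=C\otimes V,\quad A_t:=e^{tN},\quad A:=A_\tau,\quad C:=e_1^\tr,\quad V:=[\,I_{m-1}\ \ {-\one_{m-1}}\,],
\]
so that $CA_t=(p_1(t),\dots,p_n(t))$. The noises $v$ and $w$ are independent, zero-mean, white and Gaussian, with covariances
\[
W:=\sum_{i=1}^n\Big(\int_0^\tau A_te_ie_i^\tr A_t^\tr\,dt\Big)\otimes\Sigma_i\qquad\text{and}\qquad R\succ0 .
\]
The $m\times m$ intensities $\Sigma_i\succeq0$ are arbitrary. We call the ensemble \emph{homogeneous} if every $\Sigma_i$ is a multiple of $I_m$ and $\beta=\one/m$. This includes the setting of \cite{yan}.

The error of the initial guess, $x[0]-\hat x[0]\sim\mathcal N(\mu_0,Q_0)$, is independent of the noises. We subtract the known trajectory $F^k\hat x[0]$ from the state and from its predictions, and thus assume $\hat x[0]=0$. The model can be realized with independent standard Brownian motions $B_i$ in $\mathbb R^m$, so that
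\begin{equation}\label{eq:u}
x_1[k]=(CA^k\otimes I_m)x[0]+u(k\tau),\qquad
u(t):=\sum_{i=1}^n\Sigma_i^{1/2}\int_0^tp_i(t-s)\,dB_i(s).
\end{equation}

An \emph{algorithm} computes a prediction $\hat z[k]$ from $y[0],\dots,y[k-1]$. Its \emph{atomic time} is ${\rm TA}[k]:=z[k]-\hat z[k]$. As in \cite{yan}, its cost over a horizon $T\ge1$ is
\begin{equation}\label{eq:cost}
J_T:=\sum_{k=0}^T\Big(\delta_1(\E[{\rm TA}[k]])^2+\delta_2\mathbb V[{\rm TA}[k]]\Big),\qquad \delta_1,\delta_2\ge0,\quad\delta_1+\delta_2>0 .
\end{equation}
Let $J_T^\star$ be the least cost of a \emph{linear} algorithm, that is, one in which each $\hat z[k]$ is a linear function of the past measurements. If $\delta_1\mu_0=0$, then $J_T^\star$ is also the least cost of any algorithm, because Gaussian conditional means are affine.

We write $\langle X,Y\rangle:=\delta_1\E[X]\E[Y]+\delta_2{\rm Cov}(X,Y)$, entrywise if $X$ is a vector, so that $J_T=\sum_k\langle{\rm TA}[k],{\rm TA}[k]\rangle$. The initial error enters through
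\[
\Pi:=\delta_1\mu_0\mu_0^\tr+\delta_2Q_0,\qquad
\Pi_\ob:=(I_n\otimes V)\Pi(I_n\otimes V)^\tr,\qquad
M(q):=(I_n\otimes V)\Pi(I_n\otimes q).
\]

\emph{Problem}: Let $J_T(\varGamma)$ be the cost of the structured Kalman filter with matrix $\varGamma$. Decide when $\varGamma=0$ is optimal, and compare $\min_\varGamma J_T(\varGamma)$ with $J_T^\star$.

\section{Structured Kalman Filter}
We recall the filter of \cite{yan}, written for a general weight. Let $V^+$ be the right inverse of $V$ with $\beta^\tr V^+=0$; it equals $V^\dagger$ if $\beta=\one/m$. For $\varGamma\in\mathbb R^{n\times n(m-1)}$, decompose
\[
x=(I_n\otimes V^+)\xi_\ob+(I_n\otimes\one)(\varGamma\xi_\ob+\xi_\ub).
\]
The observable state $\xi_\ob=(I_n\otimes V)x$ has system matrices $F_\ob:=A\otimes I_{m-1}$ and $H_\ob:=C\otimes I_{m-1}$, and noise covariance $W_\ob:=(I_n\otimes V)W(I_n\otimes V)^\tr$.

\subsubsection{Initialization}
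Set $\hat\xi_\ob[0]=0$ and $\hat\xi_\ub[0]=0$, and choose $\hat P_0\succeq0$.

\subsubsection{Observable state}
With $\nu[k]:=y[k]-H_\ob\hat\xi_\ob[k]$ and $S_k:=H_\ob\hat P_kH_\ob^\tr+R$, compute
\begin{equation}\label{eq:filter}
\hat L_k=-F_\ob\hat P_kH_\ob^\tr S_k^{-1},\qquad
\hat P_{k+1}=(F_\ob+\hat L_kH_\ob)\hat P_kF_\ob^\tr+W_\ob,\qquad
\hat\xi_\ob[k+1]=F_\ob\hat\xi_\ob[k]-\hat L_k\nu[k].
\end{equation}

\subsubsection{Unobservable state}
Compute $\hat\xi_\ub[k+1]=(A\varGamma-\varGamma F_\ob)\hat\xi_\ob[k]+A\hat\xi_\ub[k]$.

\subsubsection{Output}
Return
\begin{equation}\label{eq:output}
\hat z[k]=C\big(\varGamma\hat\xi_\ob[k]+\hat\xi_\ub[k]\big)=-\sum_{j<k}CA^{k-1-j}\varGamma\hat L_j\nu[j].
\end{equation}

Since $\nu$ does not depend on $\varGamma$, the cost $J_T(\varGamma)$ is a nonnegative convex quadratic, as shown in \cite{yan} for homogeneous ensembles. In particular it has a minimizer. For $\varGamma=0$, the atomic time is the weighted mean $z[k]$ of the free-running clocks. Given a row vector $g=(g_1^\tr,\dots,g_n^\tr)$ with $g_a\in\mathbb R^{m-1}$, the matrix $\varGamma=\sum_aN^{a-1}\otimes g_a^\tr$ satisfies $A\varGamma=\varGamma F_\ob$ and $C\varGamma=g$. Hence
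\begin{equation}\label{eq:commute}
\varGamma=\sum\nolimits_{a=1}^nN^{a-1}\otimes g_a^\tr\quad\Longrightarrow\quad\hat z[k]=g\,\hat\xi_\ob[k].
\end{equation}

Some of our results use the excitation condition
\begin{equation}\label{eq:A}
V\Sigma_nV^\tr\succ0 .
\end{equation}
For a homogeneous ensemble it says that the highest-order noise is nonzero. It implies $W_\ob\succ0$, since the entries of $A_te_n$ are linearly independent functions. The pair $(F_\ob,H_\ob)$ is observable. Thus, under \eqref{eq:A}, the standard convergence theorem for the Riccati recursion \cite[Ch.~4]{anderson} applies. For every $\hat P_0\succeq0$, the matrices $\hat P_k$, $S_k$, $\hat L_k$ converge exponentially fast to limits $\hat P\succ0$, $S$, $\hat L$ that do not depend on $\hat P_0$, and $\Phi:=F_\ob+\hat LH_\ob$ is stable. Note that $\hat L$ has full column rank.

We also need the CKF, given by $L_k=-FP_kH^\tr(HP_kH^\tr+R)^{-1}$, $P_{k+1}=(F+L_kH)P_kF^\tr+W$ and $\hat x[k+1]=F\hat x[k]-L_k(y[k]-H\hat x[k])$. We split it as in \cite{eem,dey}. Its observable part is \eqref{eq:filter} with $\hat P_k=(I_n\otimes V)P_k(I_n\otimes V)^\tr$. Put $X_k:=(I_n\otimes V)P_k(I_n\otimes\beta)$, $W_\times:=(I_n\otimes V)W(I_n\otimes\beta)$ and $G_k:=(I_n\otimes\beta^\tr)L_k$. Direct multiplication gives
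\begin{equation}\label{eq:ckf}
X_{k+1}=(F_\ob+\hat L_kH_\ob)X_kA^\tr+W_\times,\qquad
G_k=-AX_k^\tr H_\ob^\tr S_k^{-1},\qquad
\hat z^{\rm CKF}[k]=-\sum_{j<k}CA^{k-1-j}G_j\nu[j].
\end{equation}

A recursion $\Delta_{k+1}=\Psi_k\Delta_k+f_k$ has exponentially decaying solutions if $\Psi_k$ tends to a stable matrix and $f_k$ decays exponentially. Indeed, the $\Psi_k$ are eventually uniform contractions in a suitable norm. We call this the \emph{decay principle}. All eigenvalues of $A$ equal one, so under \eqref{eq:A} the map $X\mapsto\Phi XA^\tr$ is stable. Consequently $X_k$ and $G_k$ converge exponentially fast, to the unique solution $X$ of $X=\Phi XA^\tr+W_\times$ and to $G:=-AX^\tr H_\ob^\tr S^{-1}$.

\section{Main Results}
We begin with two lemmas. The first shows that the correlation between the measurements and the weighted mean is a polynomial in the two times involved. The second describes how the filter responds to polynomials.

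Let $\theta_i:=\delta_2V\Sigma_i\beta$. For a matrix $M\in\mathbb R^{n(m-1)\times n}$ with blocks $M_{ba}\in\mathbb R^{m-1}$, $1\le a,b\le n$, define
\begin{equation}\label{eq:c}
c(t,s):=\sum_{a,b=1}^nM_{ba}\,p_a(t)p_b(s)+\sum_{i=1}^n\theta_iK_i(t,s),\qquad
K_i(t,s):=\int_0^sp_i(t-r)p_i(s-r)\,dr .
\end{equation}
By \eqref{eq:u}, the choice $M=M(\beta)$ gives
\begin{equation}\label{eq:cross}
\langle y[j],z[k]\rangle=c(k\tau,j\tau),\qquad 0\le j\le k .
\end{equation}

\begin{lemma}\label{lem:kernel}
For every $M$, the polynomial $c$ has degree less than $n$ in $t$ and less than $2n$ in $s$, and $(\partial_t+\partial_s)c$ has degree less than $n$ in $s$. Moreover, $c\equiv0$ if and only if
\begin{equation}\label{eq:cond}
\theta_i=0\ \text{ for all }i>n/2,\qquad
M_{ba}=\begin{cases}(-1)^{i-a+1}\theta_i&\text{if }a<b\text{ and }a+b=2i+1,\\ 0&\text{if }a\ge b\text{ or }a+b\text{ is even.}\end{cases}
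\end{equation}
\end{lemma}

\begin{proof}
Repeated integration by parts gives
\[
K_i(t,s)=\sum\nolimits_{a=1}^i(-1)^{i-a}p_a(t)\,p_{2i+1-a}(s).
\]
Also $K_i(t+\varepsilon,s+\varepsilon)=\int_{-\varepsilon}^sp_i(t-r)p_i(s-r)\,dr$, so $(\partial_t+\partial_s)K_i=p_i(t)p_i(s)$. The degree bounds follow.

Each $K_i$ is homogeneous of degree $2i-1$, so no two of them share a monomial. If $2i>n$, the monomial $p_{2i}(s)$ of $K_i$ does not occur in the first sum of \eqref{eq:c}, and $c\equiv0$ forces $\theta_i=0$. If $2i\le n$, every monomial of $K_i$ occurs in that sum. Comparing coefficients yields \eqref{eq:cond}.
\end{proof}

\begin{lemma}\label{lem:response}
Assume \eqref{eq:A}. For a polynomial $f:\mathbb R\to\mathbb R^{m-1}$, put $\mathcal S[f]:=-\sum_{l\ge1}\Phi^{l-1}\hat Lf(-l\tau)$. If \eqref{eq:filter} is driven by $y[j]=f(j\tau)$, then $\hat\xi_\ob[k]-\mathcal S[f(k\tau+\cdot)]$ decays exponentially. Furthermore, $\mathcal S$ is injective on polynomials of degree less than $n$.
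\end{lemma}

\begin{proof}
The sequence $r_k:=\mathcal S[f(k\tau+\cdot)]$ is a polynomial in $k$ and satisfies $r_{k+1}=\Phi r_k-\hat Lf(k\tau)$. Hence $\Delta_k:=\hat\xi_\ob[k]-r_k$ satisfies
\[
\Delta_{k+1}=(F_\ob+\hat L_kH_\ob)\Delta_k+(\hat L_k-\hat L)\big(H_\ob r_k-f(k\tau)\big),
\]
and the decay principle gives the first claim.

Let $\deg f<n$, and let $\bar r_k$ stack $f(k\tau),f'(k\tau),\dots,f^{(n-1)}(k\tau)$. Then $\bar r_{k+1}=F_\ob\bar r_k$ and $H_\ob\bar r_k=f(k\tau)$, so $\bar r_k$ obeys the same recursion as $r_k$. The polynomial $r_k-\bar r_k=\Phi^k(r_0-\bar r_0)$ tends to zero and is therefore zero. Thus $\mathcal S[f]=\bar r_0$, which determines $f$.
\end{proof}

\begin{theorem}\label{thm:iff}
Consider the ensemble \eqref{eq:model} under \eqref{eq:A}, with any $\mu_0$, $Q_0$ and $\hat P_0\succeq0$. The following are equivalent.
\begin{itemize}
\item[(a)] $\varGamma=0$ minimizes $J_T(\varGamma)$ for infinitely many $T$.
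\item[(b)] $J_T(0)=J_T^\star$ for some $T\ge3n-1$.
\item[(c)] $J_T(0)=J_T^\star$ for every $T$.
\item[(d)] Condition \eqref{eq:cond} holds with $M=M(\beta)$.
\end{itemize}
Without \eqref{eq:A}, statements (b)--(d) are still equivalent and imply (a). For a homogeneous ensemble, (d) reads
\begin{equation}\label{eq:homog}
(I_n\otimes V)\big(\delta_1\mu_0\mu_0^\tr+\delta_2Q_0\big)(I_n\otimes\one)=0 .
\end{equation}
\end{theorem}

\begin{proof}
The cost of a linear algorithm is a convex quadratic in its coefficients. By \eqref{eq:cross}, its gradient at zero vanishes if and only if $c(k\tau,j\tau)=0$ for $0\le j<k\le T$. Thus (d) implies (c) by Lemma~\ref{lem:kernel}, and (c) clearly implies (a) and (b). Under (b), $c(k\tau,j\tau)$ vanishes on the grid $2n\le k<3n$, $0\le j<2n$. The degree bounds give $c\equiv0$, which is (d).

Now assume (a). Differentiating $J_T$ at zero in the directions \eqref{eq:commute} gives
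\begin{equation}\label{eq:grad}
\sum\nolimits_{k=0}^T\langle\hat\xi_\ob[k],z[k]\rangle=0\qquad\text{for infinitely many }T.
\end{equation}
By linearity and \eqref{eq:cross}, the $k$th summand is the state of \eqref{eq:filter} at time $k$ under the input $j\mapsto c(k\tau,j\tau)$. Write $c(t,s)=\sum_ap_a(t)f_a(s)$ and apply Lemma~\ref{lem:response} to each $f_a$. Up to an exponentially decaying error, the summand equals $\varphi(k\tau)$, where
\[
\varphi(t):=\mathcal S[c(t,t+\cdot)]
\]
is a polynomial. By \eqref{eq:grad}, the polynomial $T\mapsto\sum_{k\le T}\varphi(k\tau)$ is bounded on an infinite set of integers. It is therefore constant, and $\varphi\equiv0$.

Put $\tilde c:=(\partial_t+\partial_s)c$. Then $\mathcal S[\tilde c(t,t+\cdot)]=\varphi'(t)=0$ for all $t$. Since $\tilde c$ has degree less than $n$ in $s$, the injectivity in Lemma~\ref{lem:response} gives $\tilde c\equiv0$. Hence $c(t,s)=c(t-s,0)$. As $c$ has degree less than $n$ in its first argument, it now has degree less than $n$ in $s$ as well. Applying injectivity again, this time to $\varphi\equiv0$, gives $c\equiv0$. This is (d).

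In a homogeneous ensemble all $\theta_i$ vanish, so \eqref{eq:cond} reduces to $M(\beta)=0$.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem~2]{yan} is $\mu_0=\hat\mu_0\otimes\one$ and $Q_0=\hat Q_0\otimes pI_m$. It implies \eqref{eq:homog} because $V\one=0$. Condition \eqref{eq:homog} also admits all exchangeable initial errors, as well as cancellations between the mean and the covariance. If $Q_0=0$ and $\delta_1>0$, it holds exactly when the error vectors of the $m$ clocks are all equal or sum to zero.
\end{remark}

The same polynomial decides when the stationary CKF is a weighted mean. By \eqref{eq:ckf}, the stationary CKF makes no correction to the $\beta$-weighted mean state exactly when $G=0$.

\begin{corollary}\label{cor:ckf}
Assume \eqref{eq:A}. For any $P_0\succeq0$, the gain of the CKF satisfies $(I_n\otimes\beta^\tr)L_k\to0$ if and only if $V\Sigma_i\beta=0$ for all $i>n/2$.
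\end{corollary}

\begin{proof}
Take $\delta_2=1$. Given any $M$, let $Z_0:=M$ and $Z_{j+1}:=F_\ob Z_jA^\tr+W_\times$. Then $c(k\tau,j\tau)=H_\ob Z_j(CA^{k-j})^\tr$ for $j\le k$. Indeed, on both sides the term containing $M$ is $H_\ob F_\ob^jM(CA^k)^\tr$, and the remainder is ${\rm Cov}(y[j],z[k])$ for $x[0]=0$.

If $G=0$, then $H_\ob X=0$, and hence $X=F_\ob XA^\tr+W_\times$. The choice $M=X$ gives $Z_j=X$ for all $j$, so $c\equiv0$. Lemma~\ref{lem:kernel} gives $\theta_i=0$ for $i>n/2$.

Conversely, suppose these $\theta_i$ vanish, and define $M$ by \eqref{eq:cond}. Then $c\equiv0$, and observability of $(A,C)$ gives $H_\ob Z_j=0$ for all $j$. Since $Z_{j+1}-Z_j=F_\ob^j(Z_1-Z_0)(A^j)^\tr$, observability of $(F_\ob,H_\ob)$ gives $Z_1=Z_0$. Together with $H_\ob M=0$, this yields $M=\Phi MA^\tr+W_\times$. Thus $X=M$ and $G=0$.
\end{proof}

\begin{remark}
Suppose all $\Sigma_i\succ0$. A weight as in Corollary~\ref{cor:ckf} exists if and only if the vectors $\Sigma_i^{-1}\one$, $i>n/2$, are parallel. For $n=2$ this is no restriction, and we recover the long-term weight of \cite{eem}. For $n=3$ it requires $\Sigma_2^{-1}\one\parallel\Sigma_3^{-1}\one$, which generically fails.
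\end{remark}

Exact optimality is thus exceptional for heterogeneous clocks. We next show that a suitable weighted mean is nevertheless nearly optimal. Define
\[
\alpha_i:=\sum_{k=1}^T\frac{(k\tau)^{2i-1}}{(2i-1)\,((i-1)!)^2},\qquad \bar\Sigma:=\sum_{i=1}^n\alpha_i\Sigma_i .
\]
Let $q$ be a weight minimizing $q^\tr\bar\Sigma q=\sum_{k=1}^T\E[(q^\tr u(k\tau))^2]$, and let $\sigma$ be the minimum. The first-order condition is $\bar\Sigma q=\sigma\one$. For $\bar\Sigma\succ0$, $q$ is the classical inverse-variance weight, proportional to $\bar\Sigma^{-1}\one$. Let $\gamma_q$ solve $V^\tr\gamma_q=\beta-q$, and put $\varGamma_q:=I_n\otimes\gamma_q^\tr$. We call any matrix $I_n\otimes\gamma^\tr$ a \emph{weighted-mean matrix}. Finally, set
\begin{equation}\label{eq:kappa}
\kappa_1:=1,\qquad
\kappa_2:=\max_{x>0}\frac{x^4}{(x^2+6)(x^2-2\log\cosh x)},\qquad
\kappa_3:=\frac{88}{45},\qquad
\kappa_n:=(n+1)4^{n-1}\quad(n\ge4).
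\end{equation}
Numerically $\kappa_2\approx1.240$, with the maximum near $x=3.8$.

We compare $q$ with an ideal observer that sees the clock differences continuously and without noise. Let $\mathcal V_t$ be the closed span in $L^2$ of the entries of $Vu(s)$, $s\le t$. Let $d(t)$ be the distance of $q^\tr u(t)$ from $\mathcal V_t$. This distance is the same for every weight, since two weighted means differ by an element of $\mathcal V_t$. Put $D:=\sum_{k=1}^Td(k\tau)^2$.

\begin{lemma}\label{lem:ideal}
For all intensities $\Sigma_i\succeq0$ and all $m$, $\tau$, $T$, we have $\sigma\le\kappa_nD$. If $V\Sigma_iq=0$ for all $i$, then $\sigma=D$.
\end{lemma}

\begin{proof}
If $V\Sigma_iq=0$ for all $i$, then $q^\tr u(t)\perp\mathcal V_t$, and so $\sigma=D$. This covers $n=1$. For $n\ge2$ we may assume $\sigma>0$. Replacing $\Sigma_i$ by $\tau^{2i-1}\Sigma_i$, we may also assume $\tau=1$. The numbers $\lambda_i:=\alpha_iq^\tr\Sigma_iq/\sigma$ are nonnegative and sum to one. Write $\Omega_l:=\sum_{k=1}^Tk^l$.

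We use an argument of Cram\'er--Rao type, for a shift common to all clocks. Let $h$ be smooth on $[0,t]$ with $h(0)=\dots=h^{(n-1)}(0)=0$, and set
\[
U:=\sum\nolimits_{i=1}^n\alpha_i\int_0^th^{(i)}(s)\,q^\tr\Sigma_i^{1/2}\,dB_i(s).
\]
By Taylor's formula, $\int_0^sp_i(s-r)h^{(i)}(r)\,dr=h(s)$ for $i\le n$. Hence $\E[u(s)U]=h(s)\bar\Sigma q=\sigma h(s)\one$ for $s\le t$. It follows that $U\perp\mathcal V_t$ and $\E[q^\tr u(t)U]=\sigma h(t)$. The Cauchy--Schwarz inequality gives $\sigma^2h(t)^2\le d(t)^2\E[U^2]$, that is,
\begin{equation}\label{eq:CR}
\sigma h(t)^2\le d(t)^2\sum\nolimits_{i=1}^n\lambda_i\alpha_i\int_0^t\big(h^{(i)}\big)^2 .
\end{equation}

Let $n=2$. If $\lambda_1\lambda_2=0$, then one of the vectors $\Sigma_iq$ is zero, and $V\bar\Sigma q=0$ puts us in the case already treated. Otherwise let $\omega^2:=\lambda_1\alpha_1/(\lambda_2\alpha_2)$, and define $h$ by $h(0)=0$ and
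\begin{equation}\label{eq:h}
h'(s)=1-\frac{\cosh\omega(t-s)}{\cosh\omega t}.
\end{equation}
Then $h'(0)=h''(t)=0$ and $h'''=-\omega^2(1-h')$. Integration by parts gives
\begin{equation}\label{eq:energy}
\int_0^t\big((h')^2+\omega^{-2}(h'')^2\big)=h(t)=t\,\chi(\omega^2t^2),\qquad \chi(v):=1-\frac{\tanh\sqrt v}{\sqrt v}.
\end{equation}
Since $\alpha_1=\Omega_1$, inequality \eqref{eq:CR} becomes $d(k)^2\ge\sigma k\chi(\omega^2k^2)/(\lambda_1\Omega_1)$.

The partial fraction expansion $\chi(v)=1-\sum_{l\ge1}2/\big(v+(l-\frac12)^2\pi^2\big)$ shows that $\chi$ is concave. The intervals $[k(k-1),k(k+1)]$, $1\le k\le T$, have length $2k$ and midpoint $k^2$, and they tile $[0,2\Omega_1]$. Jensen's inequality on each interval yields
\[
D\ge\frac{\sigma}{2\lambda_1\Omega_1}\int_0^{2\Omega_1}\chi(\omega^2v)\,dv=\frac{\sigma\,(x^2-2\log\cosh x)}{\lambda_1x^2},\qquad x^2:=2\Omega_1\omega^2 .
\]
Now $\alpha_2=\Omega_3/3=\Omega_1^2/3$, so $x^2=6\lambda_1/\lambda_2$ and $\lambda_1=x^2/(x^2+6)$. Thus $D\ge\sigma/\kappa_2$.

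Let $n\ge3$. Take a polynomial $\psi$ divisible by $s^n$ with $\psi(1)=1$, and apply \eqref{eq:CR} with $t=k$ and $h(s)=k^n\psi(s/k)$. Taking square roots, summing over $k$ and using the Cauchy--Schwarz inequality, we obtain
\[
\sigma\le D\max_{1\le i\le n}\rho_i\,\frac{\Omega_{2i-1}\Omega_{2n-2i+1}}{\Omega_n^2},\qquad
\rho_i:=\frac{\int_0^1(\psi^{(i)})^2}{(2i-1)\,((i-1)!)^2}.
\]
For $n=3$ choose $\psi=(16s^3-15s^4+5s^5)/6$. Then $(\rho_1,\rho_2,\rho_3)=(\frac{8251}{5670},\frac{316}{189},\frac{22}{15})$. Since $\Omega_1\Omega_5/\Omega_3^2=(4\Omega_1-1)/(3\Omega_1)<\frac43$, the maximum is at most $\max(\frac43\rho_1,\rho_2,\frac43\rho_3)=\frac{88}{45}$.

For $n\ge4$ choose $\psi=s^n$. Then
\[
\rho_i=\frac{i\,(n-i+1)}{(2i-1)(2n-2i+1)}\binom ni\binom n{i-1}\le4^{n-1},
\]
because the fraction is at most one and the two binomial coefficients sum to at most $2^n$. Finally, $\Omega_{n+r}\Omega_{n-r}\le T^{n+1}\Omega_n\le(n+1)\Omega_n^2$ for $0\le r<n$. This gives $\sigma\le\kappa_nD$.
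\end{proof}

For $\delta_2>0$, we call the filter \emph{matched} if $\hat P_0=\Pi_\ob/\delta_2$. On linear functions of $x[0]$ and the noises, $\langle\cdot,\cdot\rangle$ is $\delta_2$ times the covariance in the model with $x[0]\sim\mathcal N(0,\Pi/\delta_2)$. In the two remaining proofs we may therefore take $\mu_0=0$, $\delta_2=1$ and $Q_0=\Pi$. Let $\mathcal P_k$ be the orthogonal projection in $L^2$ onto the span of the entries of $y[0],\dots,y[k-1]$. Then $J_T^\star$ is attained by $\hat z[k]=\mathcal P_kz[k]$, which is the output of the CKF with $P_0=\Pi$. The matched filter gives $\hat\xi_\ob[k]=\mathcal P_k\xi_\ob[k]$, and its innovations $\nu[j]$ are uncorrelated with covariances $S_j$.

\begin{theorem}\label{thm:factor}
Consider any ensemble \eqref{eq:model} with $\delta_2>0$ and the matched filter. For every $T\ge1$,
\begin{equation}\label{eq:factor}
J_T(\varGamma_q)\le\kappa_nJ_T^\star+E_T,\qquad
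E_T:=\sum_{k=1}^TCA^kM(q)^\tr\Pi_\ob^\dagger M(q)(CA^k)^\tr .
\end{equation}
In particular, $J_T^\star\le\min_\varGamma J_T(\varGamma)\le\kappa_nJ_T^\star$ whenever $M(q)=0$, for instance when $\mu_0=0$ and $Q_0=0$. If $V\Sigma_iq=0$ for all $i$, then $\kappa_n$ can be replaced by $1$.

Conversely, suppose that $\min_\gamma J_T(I_n\otimes\gamma^\tr)\le\kappa J_T^\star$ for all $T$ and all two-clock ensembles of order $n\ge2$ with zero initial error and the matched filter. Then $\kappa\ge e^{n/4}/8$, and $\kappa\ge\kappa_2$ if $n=2$.
\end{theorem}

\begin{proof}
Let $\zeta_k:=q^\tr x_1[k]$, so that $z[k]=\zeta_k+\gamma_q^\tr H_\ob\xi_\ob[k]$. By \eqref{eq:commute}, the matrix $\varGamma_q$ produces $\hat z[k]=\gamma_q^\tr H_\ob\hat\xi_\ob[k]=\mathcal P_kz[k]-\mathcal P_k\zeta_k$. By orthogonality,
\[
J_T(\varGamma_q)=J_T^\star+\sum\nolimits_{k=1}^T\E[(\mathcal P_k\zeta_k)^2].
\]
The range of $\mathcal P_k$ lies in the orthogonal sum of three spaces: the span of the entries of $\xi_\ob[0]$, the space $\mathcal V_{k\tau}$, and the span of the measurement noises. Projecting onto this larger space and using \eqref{eq:u}, we find
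\begin{align*}
\E[(\mathcal P_k\zeta_k)^2]&\le CA^kM(q)^\tr\Pi_\ob^\dagger M(q)(CA^k)^\tr+\E[(q^\tr u(k\tau))^2]-d(k\tau)^2,\\
\E[(z[k]-\mathcal P_kz[k])^2]&\ge d(k\tau)^2 .
\end{align*}
Hence $J_T(\varGamma_q)\le J_T^\star+E_T+\sigma-D$ and $D\le J_T^\star$. Lemma~\ref{lem:ideal} now gives all the upper bounds.

For the converse, fix two clocks, write $u=(u^1,u^2)^\tr$ and $\eta:=u^1-u^2$, take $\tau=R=1/T$, and let $T\to\infty$. The prediction $H_\ob\hat\xi_\ob[k]$ of $\eta(k\tau)$ is at least as accurate as $y[k-1]$. Its error therefore tends to zero in $L^2$, uniformly in $k\le T$. So the coefficients of the scalar quadratic $\gamma\mapsto J_T(I_n\otimes\gamma)/T$ converge to those of $\int_0^1\E[(\beta^\tr u-\gamma\eta)^2]\,dt$.

Next fix $t\in(0,1]$ and let $k=\lceil tT\rceil$. Then $z[k]\to\beta^\tr u(t)$ in $L^2$, and each $\eta(s)$ with $s\le t$ is an $L^2$ limit of measurements available at step $k$. Hence $\limsup_T\E[(z[k]-\mathcal P_kz[k])^2]\le d(t)^2$. These errors are uniformly bounded, so Fatou's lemma gives $\limsup_TJ_T^\star/T\le\int_0^1d(t)^2dt$. For independent clocks with $I^l:=\int_0^1\E[u^l(t)^2]\,dt>0$, $l=1,2$, we conclude that
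\begin{equation}\label{eq:lower}
\big(1/I^1+1/I^2\big)^{-1}\le\kappa\int_0^1d(t)^2\,dt .
\end{equation}

For $n=2$, let $u^1=b_1/\omega$ and $u^2(t)=\int_0^tb_2(s)\,ds$, with independent standard Brownian motions $b_1,b_2$ and $\omega>0$. The left side of \eqref{eq:lower} is $1/(2\omega^2+12)$. With $h$ from \eqref{eq:h}, integration by parts gives
\[
u^1(t)-\int_0^t(1-h')\,d\eta=\omega^{-1}\int_0^th'\,db_1+\omega^{-2}\int_0^th''\,db_2 .
\]
The integral on the left belongs to $\mathcal V_t$. By \eqref{eq:energy}, $d(t)^2\le\omega^{-2}(t-\omega^{-1}\tanh\omega t)$, and so $\int_0^1d(t)^2dt\le(\omega^2-2\log\cosh\omega)/(2\omega^4)$. Since $\omega$ is arbitrary, $\kappa\ge\kappa_2$.

For general $n$, put $j:=\lceil n/4\rceil$. Let $u^1(t)$ be a multiple of $\int_0^tp_n(t-s)\,db_1(s)$ and $u^2(t)$ a multiple of $\int_0^tp_j(t-s)\,db_2(s)$, scaled so that $I^1=I^2=1$. Write $\mathcal Tf:=\sum_{l<j}f^{(l)}(t/2)(t/2)^l/l!$. Then $\mathcal T\eta\in\mathcal V_t$, and
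\[
u^2(t)+\mathcal T\eta=\mathcal Tu^1+\big(u^2(t)-\mathcal Tu^2\big)
\]
is a sum of two independent terms. The second is the part of the stochastic integral $u^2(t)$ over $[t/2,t]$, and has variance $2^{1-2j}\,\E[u^2(t)^2]$. The first is obtained from $u^1(t)$ by restricting the integral to $[0,t/2]$ and multiplying its kernel by
\[
\mathbb P\Big({\rm Bin}\big(n-1,\tfrac{t}{2(t-s)}\big)\le j-1\Big)\le e^{-(n-1)/8}.
\]
The bound is Hoeffding's inequality \cite{hoeffding}, since the success probability is at least $\frac12$ and $j-1\le(n-1)/4$. Thus $\int_0^1d(t)^2dt\le2^{1-2j}+e^{-(n-1)/4}\le4e^{-n/4}$, and \eqref{eq:lower} gives $\kappa\ge e^{n/4}/8$.
\end{proof}

\begin{remark}
For second-order clocks with known initial state, the root-mean-square atomic time of $\varGamma_q$ over the horizon is at most $\sqrt{\kappa_2}\approx1.114$ times that of any algorithm, linear or not. This holds for all ensemble sizes, noise levels and horizons. Theorem~\ref{thm:factor} does not need \eqref{eq:A}. With $n=3$ it therefore covers mixed ensembles such as those of \cite{dey}, a cesium clock being a third-order clock with zero drift.
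\end{remark}

\begin{remark}
For a homogeneous ensemble we may take $q=\beta$. Then $\varGamma_q=0$, and \eqref{eq:factor} holds with factor one: $0\le J_T(0)-J_T^\star\le E_T$. This is a quantitative form of \cite[Theorem~2]{yan}, in which $E_T$ measures the failure of \eqref{eq:homog}.
\end{remark}

It remains to treat the best matrix in the whole family, with an arbitrary initial error. Let $G_j$ be the gains \eqref{eq:ckf} for $P_0=\Pi/\delta_2$. For a row vector $r$ write $|r|_j^2:=rS_jr^\tr$, and define
\begin{equation}\label{eq:Lambda}
\Lambda:=\inf_{g\in\mathbb R^{1\times n(m-1)}}\ \sum_{j=0}^\infty\big|g\hat L_j-e_n^\tr G_j\big|_j^2 .
\end{equation}

\begin{theorem}\label{thm:gap}
Consider the ensemble \eqref{eq:model} under \eqref{eq:A}, with $\delta_2>0$, any $\mu_0$ and $Q_0$, and the matched filter. Then $\Lambda<\infty$ and
\begin{equation}\label{eq:gap}
\lim_{T\to\infty}\frac{\min_\varGamma J_T(\varGamma)-J_T^\star}{T^{2n-1}}=\frac{\delta_2\,\tau^{2n-2}}{(2n-1)\,((n-1)!)^2}\,\Lambda .
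\end{equation}
If $\Sigma_n\succ0$, then also $J_T^\star=\delta_2\alpha_n/(\one^\tr\Sigma_n^{-1}\one)+O(T^{2n-1})$, and hence $\min_\varGamma J_T(\varGamma)/J_T^\star=1+O(1/T)$.
\end{theorem}

\begin{proof}
Let $\Theta_T:=\mathsf{diag}(T^{1-n},\dots,T^{-1},1)$. Then $T^{1-n}CA^l=CA_{l\tau/T}\Theta_T$ and $\Theta_T\to e_ne_n^\tr$. The difference $J_T(\varGamma)-J_T^\star$ is the sum over $k$ of the squared distances between the predictions \eqref{eq:output} and \eqref{eq:ckf}. Since the innovations are uncorrelated,
\begin{equation}\label{eq:excess}
\frac{J_T(\varGamma)-J_T^\star}{T^{2n-1}}=\sum_{j=0}^{T-1}\frac1T\sum_{l=0}^{T-j-1}\big|CA_{l\tau/T}\,\Theta_T(\varGamma\hat L_j-G_j)\big|_j^2 .
\end{equation}
With $\delta_2=1$, the right side of \eqref{eq:gap} equals $\Lambda\int_0^1p_n(t\tau)^2dt$.

The gains converge exponentially fast and $S_j\succeq R$. So the series in \eqref{eq:Lambda} is finite exactly when $g\hat L=e_n^\tr G$. As $\hat L$ has full column rank, such rows $g$ exist, and each is the last row of some $\varGamma$ with $\varGamma\hat L=G$. For this $\varGamma$, dominated convergence shows that \eqref{eq:excess} tends to $\int_0^1p_n(t\tau)^2dt\,\sum_j|g\hat L_j-e_n^\tr G_j|_j^2$. Taking the infimum over $g$ proves the upper bound in \eqref{eq:gap}.

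For the lower bound, let $\varGamma_T$ minimize $J_T$. We may assume that $\varGamma_T$ vanishes on the orthogonal complement of the span of the columns of all $\hat L_j$. Finitely many $\hat L_j$ generate this span. For fixed $j$, the Gram matrix $T^{-1}\sum_{l<T-j}(CA_{l\tau/T})^\tr CA_{l\tau/T}$ has a positive definite limit, and \eqref{eq:excess} is bounded along $\varGamma_T$. Hence $\Theta_T\varGamma_T\hat L_j$ is bounded for each $j$, and so $\Theta_T\varGamma_T$ is bounded. Pass to a subsequence that attains the lower limit and along which $\Theta_T\varGamma_T\to\tilde\varGamma$. By Fatou's lemma, the lower limit is at least
\[
\int_0^1\sum_{j=0}^\infty\big|CA_{t\tau}\tilde\varGamma\hat L_j-p_n(t\tau)e_n^\tr G_j\big|_j^2\,dt\ \ge\ \Lambda\int_0^1p_n(t\tau)^2dt,
\]
where we used \eqref{eq:Lambda} with $g=CA_{t\tau}\tilde\varGamma/p_n(t\tau)$ for each $t>0$.

Finally, let $\Sigma_n\succ0$ and $q_\infty:=\Sigma_n^{-1}\one/(\one^\tr\Sigma_n^{-1}\one)$. Since $V\Sigma_nq_\infty=0$, the part of $q_\infty^\tr u(k\tau)$ driven by $B_n$ is orthogonal to the measurements and to the rest of $z[k]$. It contributes exactly $\alpha_n/(\one^\tr\Sigma_n^{-1}\one)$ to $J_T^\star$, and $\alpha_n$ is of order $T^{2n}$. The rest of $z[k]$ is a term of variance $O(k^{2n-2})$ plus a fixed linear function of $\xi_\ob[k]$, whose prediction error is bounded. It contributes $O(T^{2n-1})$.
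\end{proof}

\section{Examples}
Two homogeneous examples, evaluated analytically, show that the qualifications in the theorems are needed. In both we take $\mu_0=0$ and $\delta_2=1$.

\setcounter{subsubsection}{0}
\subsubsection{Case 1}
Assume \eqref{eq:A} and $\Pi_\ob=\hat P_0=\hat P$, so that $\hat L_j=\hat L$ for all $j$. Since $\hat P\succ0$, every matrix $M=M(\beta)$ arises from some such $Q_0$. Fix $T$. By \eqref{eq:output} and \eqref{eq:cross}, the gradient of $J_T$ at zero is linear in $M$ and has the form $Y\hat L^\tr$ with $Y\in\mathbb R^{n\times(m-1)}$. The matrices $M$ form a space of dimension $n^2(m-1)$. So for $n\ge2$, some $M\ne0$ makes $\varGamma=0$ a minimizer at this horizon. Thus one horizon does not suffice in Theorem~\ref{thm:iff}(a).

In the same setting, $W_\times=0$, $G=0$ and $X_j=\Phi^jM(A^j)^\tr$. Using $e_n^\tr A=e_n^\tr$, we get
\[
\Lambda=\sum\nolimits_{j\ge0}(H_\ob\Phi^jMe_n)^\tr S^{-1}(H_\ob\Phi^jMe_n).
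\]
The pair $(\Phi,H_\ob)$ is observable, so $\Lambda>0$ exactly when $Me_n\ne0$. The order $1/T$ in Theorem~\ref{thm:gap} is therefore attained for every $n$ and $m$.

\subsubsection{Case 2}
Let $n=1$, $m=2$, $\tau=1$, $\Sigma_1=I_2/T$ and $R=1/T$. Let $\xi_\ob[0]\sim\mathcal N(0,1)$ and $z[0]=a\,\xi_\ob[0]$ for a constant $a$. For any $\hat P_0\ge0$ and $j\ge1$ we have $\hat P_j\ge2R$, so $0\le1+\hat L_j\le\frac13$. The $L^2$ error of $\hat\xi_\ob[k]$ is thus at most $3^{1-k}+O(T^{-1/2})$. Since $\hat z[k]=\varGamma\hat\xi_\ob[k]$, the quadratic $J_T(\varGamma)/T$ converges coefficientwise to $(a-\varGamma)^2+\varGamma^2+\frac14$, whose minimum is $\frac{a^2}2+\frac14$. On the other hand, the algorithm $\hat z[k]=a\,y[0]$, $k\ge1$, has cost $T/4+O(1)$. Hence
\[
\liminf_{T\to\infty}\ \min_\varGamma J_T(\varGamma)/J_T^\star\ge1+2a^2 .
\]
As $a$ is arbitrary, the term $E_T$ in \eqref{eq:factor} cannot be removed by enlarging the constant, even for the best $\varGamma$ and $\hat P_0$.

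\subsubsection{Discussion}
The lower bounds in Theorem~\ref{thm:factor} concern weighted-mean matrices. Within that class, $\kappa_2$ is exact and exponential growth in $n$ is unavoidable. We do not claim that $\kappa_n$ is exact for $n\ge3$, and the full $\varGamma$-family may admit smaller constants. The weight $q$ depends on the horizon, and our bounds concern the cost \eqref{eq:cost} rather than the Allan variance. We have not determined when (a) implies (d) in Theorem~\ref{thm:iff} if \eqref{eq:A} fails.

\section{Conclusion}
When the highest-order noise excites all clock differences, we characterized the ensembles and initial errors for which the zero transformation matrix is optimal for infinitely many horizons. In those cases no linear algorithm improves on it at any horizon. The same calculation identifies when the stationary CKF is a weighted mean. With a known initial state and the matched filter, an explicit matrix is within a factor $\kappa_2\approx1.240$ of the optimum for every second-order ensemble, and within a factor less than two for every third-order ensemble. For general initial errors and positive definite highest-order noise intensity, the best constant matrix in the matched filter has relative loss $O(1/T)$, and this order is attained.

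\begin{thebibliography}{10}
\bibitem{zucca} C.~Zucca and P.~Tavella, ``The clock model and its relationship with the Allan and related variances,'' \emph{IEEE Trans. Ultrason. Ferroelectr. Freq. Control}, vol.~52, no.~2, pp.~289--296, 2005.
\bibitem{galleani} L.~Galleani and P.~Tavella, ``Time and the Kalman filter,'' \emph{IEEE Control Syst. Mag.}, vol.~30, no.~2, pp.~44--65, 2010.
\bibitem{brown} K.~R. Brown, ``The theory of the GPS composite clock,'' in \emph{Proc. ION GPS-91}, 1991.
\bibitem{greenhall} C.~A. Greenhall, ``A review of reduced Kalman filters for clock ensembles,'' \emph{IEEE Trans. Ultrason. Ferroelectr. Freq. Control}, vol.~59, no.~3, pp.~491--496, 2012.
\bibitem{yan} Y.~Yan, T.~Kawaguchi, Y.~Yano, Y.~Hanado, and T.~Ishizaki, ``Structured Kalman filter for time scale generation in atomic clock ensembles,'' arXiv:2305.05894, 2023.
\bibitem{jst} Y.~Yan, T.~Kawaguchi, Y.~Yano, Y.~Hanado, and T.~Ishizaki, ``Relations between generalized JST algorithm and Kalman filtering algorithm for time scale generation,'' arXiv:2308.12548, 2023.
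\bibitem{eem} T.~Ishizaki, T.~Kawaguchi, Y.~Yano, and Y.~Hanado, ``Explicit ensemble mean clock synchronization for optimal atomic time scale generation,'' arXiv:2504.15540, 2025.
\bibitem{dey} P.~Dey, T.~Kawaguchi, Y.~Yano, Y.~Hanado, and T.~Ishizaki, ``Explicit ensemble mean synchronization for time scale generation with mixed atomic clock ensembles,'' arXiv:2605.24419, 2026.
\bibitem{anderson} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Englewood Cliffs, NJ: Prentice-Hall, 1979.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.
\end{thebibliography}
\end{document}
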